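# Fixed Point Iterations for Real Lipschitz Functions: No Borel Criterion Beyond 2/(L + 1)

Claude

*Autonomous unpublished manuscript*

For $L>1$ we ask which step sequences $\{t_n\}$ make the segmenting Mann iteration converge to a fixed point for every $L$-Lipschitz self-map of a compact interval and every starting point. Those with $\limsup t_n\le\tau$ form a Borel set if $\tau\le 2/(L+1)$, and a complete coanalytic set otherwise. Thus the constant in the theorem of Borwein and Borwein is exactly where a Borel criterion ceases to exist. We also construct sequences which succeed for every differentiable $L$-Lipschitz map, yet fail at a corner with prescribed slopes.

## 1. Admissible Step Sequences

Fix $L>1$. Given an $L$-Lipschitz function $f:[a,b]\to[a,b]$, a point $x_1\in[a,b]$, and steps $t_n\in[0,1]$, the *segmenting Mann iteration* is

$$x_{n+1}:=(1-t_n)x_n+t_nf(x_n).\tag{1}$$

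Call $\{t_n\}$ *admissible* if $\{x_n\}$ converges to a fixed point of $f$ for all such $f$ and $x_1$. The choice of interval is immaterial. If $\sum t_n=\infty$, the limit of a convergent iteration is always a fixed point [2, Proposition 1]. Borwein and Borwein [2, Theorem 7(b)] proved that $\{t_n\}$ is admissible when

$$\sum t_n=\infty\qquad\text{and}\qquad\limsup t_n<2/(L+1).$$

We determine how far this can be extended to a necessary and sufficient condition. A condition formed from the $t_n$ by arithmetic, series, products, limits, inequalities, and quantifiers over the integers defines a Borel subset of $[0,1]^{\mathbb N}$. In this section we show that admissibility is still a Borel condition when $\limsup t_n\le 2/(L+1)$. Section 2 contains the main construction. In Section 3 we use it to show that no Borel condition describes admissibility under any larger bound on the steps.

Throughout we write

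$$h_n:=(L+1)t_n,\qquad g(x):=\frac{x-f(x)}{L+1},\qquad E(x):=x-g(x).$$

The fixed points of $f$ are the zeros of $g$, and

$$x_{n+1}=x_n-h_ng(x_n),\qquad |g(x)-g(y)|\le|x-y|.\tag{2}$$

In particular $E$ is nondecreasing and 2-Lipschitz. By *reflection* we mean replacing $f(x)$ by $-f(-x)$ and $x_n$ by $-x_n$. Put $\pi(m,n):=\prod_{m\le k<n}|1-h_k|$.

**Proposition 1.** *Every admissible sequence satisfies*

$$\lim_{n\to\infty}\pi(m,n)=0\qquad\text{for each }m.\tag{3}$$

*Proof.* Suppose (3) fails for some $m$. Let $R:=m(L+1)$, and on $[-R,R]$ take $g(x):=\max\{-1,\min\{x,1\}\}$. The corresponding $f$ is an $L$-Lipschitz self-map whose only fixed point is $0$. No step moves a point by more than $L+1$, so as $x_1$ runs through $[0,R]$ the point $x_m$ takes every value in $[0,1]$.

For $n\ge m$ we have $h_n\ne1$, so $x\mapsto x-h_ng(x)$ is finite-to-one. Hence only countably many values of $x_m$ lead to $0$ in finitely many steps. Choose any other value. If $x_n\to0$, then $|x_n|=\pi(m',n)|x_{m'}|$ for some $m'\ge m$ and all $n\ge m'$. This forces $\pi(m,n)\to0$, a contradiction. ∎

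Note that (3) implies $\sum t_n=\infty$.

**Lemma 2.** *Suppose that $\limsup h_n\le2$ and that $i:=\liminf x_n<s:=\limsup x_n$. Then $g(x)=x-(i+s)/2$ on $[i,s]$.*

*Proof.* Let $A:=\max_{[i,s]}|g|$. If $A=0$, then $x_{n+1}-x_n\to0$, so the sequence enters $(i,s)$ and is constant thereafter, which is impossible. Thus $A>0$, and by reflection we may assume that $g(c)=-A$ for some $c\in[i,s]$. By (2), $g<0$ on $(c-A,c+A)$.

Consider those $n$ for which $x_n>c-A$ and $g(x_n)>0$. For them

$$x_{n+1}\ge x_n-2g(x_n)-o(1)=c+[x_n-c-A-g(x_n)]+[A-g(x_n)]-o(1).\tag{4}$$

The first bracket is nonnegative by (2), and the second is at least $-o(1)$. So for $0<\varepsilon<A$ and all large $n$, the inequality $x_n>c-\varepsilon$ implies $x_{n+1}>c-\varepsilon$. As $c\le s$, it follows that $c=i$.

Since $i<s$, there is a subsequence along which $x_{n+1}<x_n$ and $x_{n+1}\to i$. Along it (4) forces $g(x_n)\to A$ and $x_n\to i+2A$. Thus $i+2A\in[i,s]$ and $g(i+2A)=A$. The preceding paragraph, reflected, gives $i+2A=s$. Hence $g(s)-g(i)=s-i$, and (2) gives the conclusion. ∎

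**Theorem 3.** (a) *Let $\limsup t_n\le2/(L+1)$. Suppose either that $t_n\le2/(L+1)$ for all large $n$, or that $\liminf t_n>1/(L+1)$. Then $\{t_n\}$ is admissible if and only if* (3) *holds. In the first case* (3) *is equivalent to*

$$\sum t_n\bigl(2-(L+1)t_n\bigr)=\infty.\tag{5}$$

(b) *The set of all admissible sequences with $\limsup t_n\le2/(L+1)$ is Borel.*

*Proof.* Let $\mathcal B$ be the Borel set of sequences which satisfy (3) and $\limsup h_n\le2$. By Proposition 1 we need only consider members of $\mathcal B$. If such a sequence is not admissible, some iteration diverges. After a translation, Lemma 2 gives $g(x)=x$ on $[-D,D]$, where $D:=\limsup|x_n|>0$. Consequently

$$g(x_n)=\theta_nx_n,\qquad x_{n+1}=(1-\theta_nh_n)x_n,\qquad\text{where }\theta_n\le1\text{ and }\theta_n\to1.$$

(a) In the first case, (3) and (5) are equivalent because $(1-h)^2=1-h(2-h)$. Also $(1-\theta_nh_n)^2\le1-\theta_nh_n(2-h_n)$ for large $n$. In the second case $0\le\theta_nh_n-1\le h_n-1$ for large $n$. Either way $x_n\to0$, a contradiction.

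(b) Let $\kappa(n)$ be the least integer $\kappa\ge n$ such that $\pi(n,j)\le1$ for all $j\ge\kappa$. It is a Borel function on $\mathcal B$. If the divergent iteration above had $|x_j|\le D$ for $n\le j\le\kappa(n)$, induction would give $|x_j|=\pi(n,j)|x_n|\le D$ for all later $j$, and hence $x_j\to0$. So each such range contains an index with $|x_j|>D$. Therefore, for some positive integer $p$,

$$\max_{n\le j\le\kappa(n)}|g(x_j)|\ge1/p\tag{6}$$

holds for all $n\ge p$. Conversely, this property excludes convergence to a fixed point.

The space $X$ of pairs $(f,x_1)$ on $[0,1]$ is compact in the uniform topology, and $g(x_j)$ is continuous on $X\times[0,1]^{\mathbb N}$. Thus a member of $\mathcal B$ is inadmissible exactly when there is a $p$ such that, for every $q\ge p$, some pair in $X$ satisfies (6) for $p\le n\le q$. For each fixed list of values $\kappa(p),\dots,\kappa(q)$, the last requirement is a closed condition on $\{t_n\}$. This proves (b). ∎

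Some extra hypothesis is needed in (a).

**Example 4.** On $[-L,L]$ let $f(x):=-L\max\{-1,\min\{x,1\}\}$ and $x_1:=1$. Choose $u_k\to1$ with $1<u_k\le\min\{L,2\}$. For $k=1,2,\dots$ in turn, use $h=1+u_k$ until the modulus of the iterate exceeds $1$, and then use $h=1$ once. The latter step takes a modulus $y\in(1,u_k]$ to $L(y-1)/(L+1)$, which lies in $(0,u_k-1)$. The process therefore continues indefinitely and the iteration diverges, although $\limsup h_n=2$ and (3) holds.

Hillam [6] considered constant steps. The theorem of Borwein and Borwein has a counterpart for Ishikawa iterations [3] and a quantitative form due to Sipoş [9], who also keeps the steps bounded away from $2/(L+1)$. Condition (5) is familiar. It occurs for nonexpansive maps in Groetsch [5], and for strict pseudocontractions, which include the nonincreasing Lipschitz functions, in Marino and Xu [8]. The barrier argument in Lemma 2 is modelled on the proof of [2, Proposition 3].

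## 2. Slightly Longer Steps

Once $h_n$ may exceed $2$ by a fixed amount, $f$ need no longer be affine between the cluster points of a divergent iteration. The next two lemmas replace Lemma 2.

**Lemma 5.** *Suppose that $h_n\le2.1$ for all $n$, and that a fixed point $z$ of $f$ is a cluster point of $\{x_n\}$. Then $(x_n-z)g(x_n)\ge0$ for all $n$.*

*Proof.* Otherwise we may assume, by reflection, that $x_m>z$ and $g(x_m)<0$. Translate so that the largest zero of $g$ below $x_m$ is $0$. Then $z\le0$, and $g<0$ on $(0,x_m]$. We obtain a contradiction by showing that $x_n\ge x_m/4$ for all $n\ge m$.

Assume this up to $n$. If $g(x_n)\le0$, then $x_{n+1}\ge x_n$. If $g(x_n)>0$, then $x_n>x_m$, so $x_k<x_n\le x_{k+1}$ for some $k$ with $m\le k<n$. Put $d:=-g(x_k)$. By (2),

$$0<d\le x_k,\qquad x_n\le x_k+2.1d\le3.1x_k,\qquad g(x_n)\le x_n-x_k-d\le1.1d.$$

Hence

$$x_{n+1}\ge x_n-2.1g(x_n)\ge x_k+d-1.1g(x_n)\ge x_k-0.21d\ge0.79x_k>x_n/4>x_m/4.\qquad∎$$

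When $0$ is a fixed point we write, for $y\ne0$,

$$\mu(y):=\frac{E(y)}y,\qquad\text{so that}\qquad\frac{f(y)}y=(L+1)\mu(y)-L.\tag{7}$$

**Lemma 6.** *Suppose that the hypotheses of Lemma 5 hold with $z=0$, and that $D:=\limsup|x_n|>0$. Then $0\le\mu(y)<1/2$ for all $y\in[a,b]$ with $0<|y|<16D/15$.*

*Proof.* Since $E$ is nondecreasing, $\mu\ge0$. By reflection it suffices to treat $y>0$. Suppose that $0<y<D$ and $\mu(y)\ge2/5$. Then $g(y)\le3y/5$, so on $[0,y]$

$$g(x)\le\min\{x,\,8y/5-x\}\le4y/5.$$

Now use Lemma 5. If $0\le x_n\le y$, then $x_n\ge x_{n+1}\ge-1.1g(x_n)\ge-0.88y$. If $-0.88y\le x_n\le0$, then $x_n\le x_{n+1}\le1.1|x_n|\le y$. The sequence enters $[-0.88y,y]$ because $0$ is a cluster point, and it then stays there. This contradicts $y<D$.

Thus $\mu(y)<2/5$ when $0<y<D$. For $D\le y<16D/15$ we get $E(y)\le2D/5+2(y-D)<y/2$. ∎

For the rest of this section fix $\tau$ with $2/(L+1)<\tau\le1$. Choose $U\in(1,1.1]$ with $1+U\le(L+1)\tau$, and then an integer $N\ge2$ with

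$$C:=U^{2N}\ge48N.$$

Let $\Lambda:=[1/(8N),\,1/(4N)]$. For $\lambda\in\Lambda$ put $\sigma(\lambda):=(L+1)\lambda-L$, which lies in $(-L,0)$, and define

$$f_\lambda(x):=\begin{cases}2L,&-2L\le x\le-2,\\-Lx,&-2\le x\le0,\\\sigma(\lambda)x,&0\le x\le1,\\\sigma(\lambda),&1\le x\le2L.\end{cases}$$

This is a nonincreasing $L$-Lipschitz self-map of $[-2L,2L]$ with unique fixed point $0$. It has $\mu=0$ on $[-2,0)$ and $\mu=\lambda$ on $(0,1]$.

A *block* with parameters $u\in[1,U]$ and $w\in[0,1]$ consists of one step with $h=1/(1+w)$, followed by $2N$ *long* steps with $h=1+u$. These two kinds of step act by

$$x\mapsto\frac{wx+E(x)}{1+w}\qquad\text{and}\qquad x\mapsto-\bigl(u-(1+u)\mu(x)\bigr)x.\tag{8}$$

For $f_\lambda$, a block therefore multiplies small positive points by $P(\lambda)$, where

$$P(v):=Q(v)\,\frac{w+v}{1+w},\qquad Q(v):=u^N\bigl(u-(1+u)v\bigr)^N\qquad(0\le v<1/2).$$

We can make $P$ exceed $1$ only near a prescribed point.

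**Lemma 7.** *For each $c\in\Lambda$ and $r\in(0,1]$ there is a block such that*

(a) $P(v)\le\exp\bigl(r^2-(v-c)^2\bigr)$ *for $0\le v<1/2$, and*

(b) $P(v)\ge\exp(r^2/2)$ *for $v\in\Lambda$ with $|v-c|\le r/(9N)$.*

*Proof.* Given $u\in[1,U]$, put $q:=u/(1+u)$ and $w:=(q-c)/N-c$. Then $1/2\le q<1$ and $0<w<1$. Moreover $(\log P)'(c)=0$, and

$$P(c)=u^{2N}\Bigl(1-\frac cq\Bigr)^N\frac{q-c}{N(1+w)}.$$

This is less than $1$ at $u=1$. Since $(1-c/q)^N\ge1/2$ and $q-c\ge1/4$, it is at least $C/(16N)\ge3$ at $u=U$. So we may choose $u$ with $\log P(c)=r^2$. Finally,

$$-(\log P)''(v)=\frac N{(q-v)^2}+\frac1{(w+v)^2}$$

is at least $2$ on $[0,1/2)$ and at most $80N^2$ on $\Lambda$. Taylor's theorem gives (a) and (b). ∎

We now build a step sequence from the following data: points $c_k\in\Lambda$, radii $r_k\in(0,1]$ with $r_k\to0$, and a set $K\subset\mathbb N$. Fix a block $B_k$ as in Lemma 7 for $(c_k,r_k)$, with polynomials $P_k$ and $Q_k$. Let

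$$W_k:=\lceil C/r_k^2\rceil,\qquad M_k:=\lceil3W_k\log_2C\rceil.$$

The sequence is made of consecutive *stages* $k=1,2,\dots$. Stage $k$ opens with $M_k$ steps with $h=1$. If $k\notin K$, it ends there. If $k\in K$, it continues with $R_k$ copies of $B_k$. Here $R_k$ is the least integer with

$$\exp(R_kr_k^2/2)\ge(8N)^{n_k},\tag{9}$$

where $n_k$ is the total number of steps preceding the first of these copies.

Every $t_n$ lies in $[1/(2L+2),\tau]$, so a convergent iteration converges to a fixed point. The next two propositions concern this sequence.

**Proposition 8.** *Suppose that $\lambda\in\Lambda$ and that $|\lambda-c_k|\le r_k/(9N)$ for infinitely many $k\in K$. Then the iteration for $f_\lambda$ with $x_1=1$ diverges.*

*Proof.* Let $J:=(0,U^2]$. On $J$ we have $0<E(x)\le x$, so a step with $h\le1$ maps $J$ into itself. For a long step put $\gamma:=u-(1+u)\lambda\in[3/4,U]$ and $t:=(1+u)/(L+1)\le1$. This step sends $x\in(0,1]$ to $-\gamma x$, and $x\in[1,U^2]$ to $-\gamma+(1-t)(x-1)$. Both points lie in $[-U,0)$, and the next long step multiplies them by $-u$. So each pair of long steps maps $J$ into itself. It follows that no iterate is zero, and that every step with $h\le1$ starts in $J$.

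Suppose that the iteration converges. Its limit is $0$, so $|x_n|\le1$ for all $n\ge m$, say. From then on each step multiplies the modulus by at least $\lambda\ge1/(8N)$, and each copy of $B_k$ multiplies it by $P_k(\lambda)$. By Lemma 7(b) and (9), infinitely many stages end at a point of modulus at least

$$|x_m|\,(8N)^{-n_k}\exp(R_kr_k^2/2)\ge|x_m|>0.$$

This is a contradiction. ∎

The main point is a converse valid for every $L$-Lipschitz function, however many fixed points it has and however $\mu$ oscillates. Recall that the *lower Dini derivatives* of $f$ at an interior point $z$ are the lower limits of $(f(y)-f(z))/(y-z)$ as $y\to z-$ and as $y\to z+$.

**Proposition 9.** *Suppose that the iteration diverges for some $L$-Lipschitz $f:[a,b]\to[a,b]$ and some $x_1$. Then there is a $\lambda\in\Lambda$ such that*

(a) *$f$ has an isolated fixed point in $(a,b)$ at which the lower Dini derivatives are $-L$ and $\sigma(\lambda)$, in some order; and*

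(b) *$|\lambda-c_k|\le3r_k$ for infinitely many $k\in K$.*

*Proof.* We may take $b-a=1$. A step with $h=1$ applies the nondecreasing map $E$. So the iterates are monotone during the opening of stage $k$, and one of them satisfies $|g(x_n)|\le1/M_k$. Since $M_k\to\infty$, some cluster point is a fixed point, and we translate it to $0$. No $x_n$ is zero, and $D:=\limsup|x_n|>0$. By Lemma 6 this fixed point is isolated, and $0\le\mu(x_n)<1/2$ for all large $n$.

In view of (8), every sufficiently late stage $k$ has the following properties.

(i) Each opening step at least halves the modulus, so the opening ends at modulus at most $2^{-M_k}$.

(ii) The first step of a block preserves the sign and decreases the modulus.

(iii) Each long step reverses the sign and multiplies the modulus by at most $U$.

Thus all blocks of the stage start on the same side of $0$, and within a block the modulus grows by a factor of at most $C$.

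Put $d:=D/(2C)$. Infinitely many stages contain a block starting at modulus greater than $d$, since otherwise $\limsup|x_n|\le Cd<D$. In particular $0\in(a,b)$, by (iii). After a reflection if necessary, we can choose an infinite set $K'\subset K$ of such late stages in which the blocks start at positive points, and along which $c_k$ tends to some $\lambda\in\Lambda$.

For $0<y\le d/C$ define

$$\underline\mu(y):=\min\{\mu(x):y/C\le x\le Cy\},\qquad\Delta(y):=\mu(y)-\underline\mu(y),$$

$$\nu(y):=\inf\{\mu(x):x\in[a,b],\ -Cy\le x<0\}.$$

All three lie in $[0,1/2)$.

Let $k\in K'$ and $2^{-M_k}\le y\le d/C$. Some block of stage $k$ starts at a point $\xi\in(0,y]$ and ends above $y$. Because $E$ is nondecreasing, its first step leads to

$$\xi_0:=\frac{w\xi+E(\xi)}{1+w}\le y\,\frac{w+\mu(y)}{1+w}\le y.$$

Let $\xi_1,\dots,\xi_{2N}$ be the points which follow. Since $\xi_0\le y<\xi_{2N}$, property (iii) gives $y/C\le|\xi_j|\le Cy$ for $0\le j\le2N$. So each of the $N$ long steps from positive points multiplies the modulus by at most $u-(1+u)\underline\mu(y)$. Each of the other $N$ multiplies it by at most $u(1-\nu(y))$. As $Q_k\le C$, we obtain

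$$1<\frac{\xi_{2N}}y\le(1-\nu(y))\,Q_k(\underline\mu(y))\,\frac{w+\mu(y)}{1+w}\le(1-\nu(y))\bigl[P_k(\underline\mu(y))+C\Delta(y)\bigr].$$

Lemma 7(a) now gives

$$1\le(1-\nu(y))\Bigl[\exp\bigl(r_k^2-(\underline\mu(y)-c_k)^2\bigr)+C\Delta(y)\Bigr]\qquad(2^{-M_k}\le y\le d/C).\tag{10}$$

Letting $k\to\infty$ in $K'$ with $y$ fixed, we also have

$$1\le(1-\nu(y))\Bigl[\exp\bigl(-(\underline\mu(y)-\lambda)^2\bigr)+C\Delta(y)\Bigr]\qquad(0<y\le d/C).\tag{11}$$

(a) Let $\ell_+$ and $\ell_-$ be the lower limits of $\mu$ at $0$ from the right and from the left. Let $y\to0+$ along a sequence on which $\mu(y)\to\ell_+$. Then $\underline\mu(y)\to\ell_+$, $\Delta(y)\to0$, and $\nu(y)\to\ell_-$. So (11) yields

$$1\le(1-\ell_-)\exp\bigl(-(\ell_+-\lambda)^2\bigr).$$

Hence $\ell_-=0$ and $\ell_+=\lambda$, and (a) follows from (7).

(b) Write $W:=W_k$. For all large $k\in K'$ we have $2^{-M_k}\le C^{-3W}\le dC^{-2W-1}$. Then both (10) and (11) hold on the nested intervals

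$$J_j:=[dC^{-W-1-j},\,dC^{-W-1+j}],\qquad0\le j\le W.$$

The minima of $\mu$ over these intervals form a nonincreasing sequence in $[0,1/2)$. So for some $j<W$ the minima over $J_j$ and $J_{j+1}$ differ by at most $1/(2W)$. Let $y$ minimize $\mu$ over $J_j$. Since $[y/C,Cy]\subset J_{j+1}$,

$$C\Delta(y)\le C/(2W)\le r_k^2/2.$$

Now $1-r_k^2/2\ge\exp(-r_k^2)$. Therefore (10) gives $|\underline\mu(y)-c_k|\le\sqrt2\,r_k$, while (11) gives $|\underline\mu(y)-\lambda|\le r_k$. Adding these proves (b). ∎

Iteration (2) is gradient descent for a primitive of $g$. For convex problems, steps beyond the classical bound can be harmless and even useful when mixed with short ones; see Grimmer [4] and Altschuler and Parrilo [1]. The analysis in [1] also multiplies difference quotients taken at the fixed point, but it uses random steps, chosen independently of the function. In Proposition 9 the function may depend on the entire step sequence.

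## 3. Nonexistence of a Borel Criterion

We first use the construction to prescribe the slopes at which the iteration fails.

**Theorem 10.** *Let $L>1$ and $2/(L+1)<\tau\le1$, and let $\Lambda$, $\sigma$, and $f_\lambda$ be as in Section 2. For every nonempty $G_\delta$ set $G\subset\Lambda$ there is a sequence $\{t_n\}$ in $[1/(2L+2),\tau]$ with the following properties.*

(a) *For $\lambda\in\Lambda$, the iteration for $f_\lambda$ with $x_1=1$ diverges if and only if $\lambda\in G$.*

(b) *For any $L$-Lipschitz self-map $f$ of a compact interval, the iteration converges to a fixed point from every starting point, unless $f$ has an isolated interior fixed point whose lower Dini derivatives are $-L$ and a member of $\sigma(G)$.*

*Proof.* Write $G=\bigcap G_j$, where the $G_j$ are decreasing bounded open subsets of $\mathbb R$. Put

$$\delta_j(x):=\min\{2^{-j},\operatorname{dist}(x,\mathbb R\setminus G_j)\}.$$

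For $1\le j\le l$ consider the compact set $\{x\in\Lambda:4\cdot2^{-l}\le\delta_j(x)\le8\cdot2^{-l}\}$. Choose a finite subset $F_{j,l}$ of it which comes within $2^{-l}/(9N)$ of each of its points. Enumerate the triples $(j,l,c)$ with $c\in F_{j,l}$, and for the $k$th triple put $c_k:=c$ and $r_k:=2^{-l}$.

If $\lambda\in G$, then $0<\delta_j(\lambda)\le2^{-j}$ for every $j$. So every $j$ contributes a triple with $|\lambda-c_k|\le r_k/(9N)$. In particular the list is infinite. Each $l$ occurs only finitely often, so $r_k\to0$.

If $\lambda\notin G$, then $\delta_j(\lambda)=0$ for all large $j$. The inequality $|\lambda-c_k|\le3r_k$ implies $2^{-l}\le\delta_j(\lambda)\le11\cdot2^{-l}$, so it holds for only finitely many triples.

Take $K:=\mathbb N$. Proposition 9 gives (b). Proposition 8, together with (b) applied to $f_\lambda$, gives (a). ∎

**Corollary 11.** *Let $L>1$ and $2/(L+1)<\tau\le1$, and let $\mathcal F$ be a countable family of $L$-Lipschitz self-maps of compact intervals. There is an inadmissible sequence in $[0,\tau]$ for which* (1) *converges to a fixed point, from every starting point, for every member of $\mathcal F$ and every differentiable $L$-Lipschitz self-map.*

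*Proof.* A function has only countably many isolated fixed points. So we may choose $\lambda\in\Lambda$ such that $\sigma(\lambda)$ is not a lower Dini derivative of any member of $\mathcal F$ at such a point. Apply Theorem 10 with $G:=\{\lambda\}$, noting that $\sigma(\lambda)\ne-L$. ∎

We need some standard facts from [7, Sections 14, 26, and 27]. A subset of a Polish space is *analytic* if it is a continuous image of a Borel set, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of a zero-dimensional Polish space is its preimage under some continuous map. Such a set is not analytic, and so is not Borel.

A *tree* is a set of finite sequences of natural numbers which is closed under taking initial segments. Trees carry the topology of pointwise convergence of their indicator functions. The trees with no infinite branch form a complete coanalytic set [7, Theorem 27.1].

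**Proposition 12.** *Let $2/(L+1)<\tau\le1$. There is a continuous map from trees to sequences in $[1/(2L+2),\tau]$ such that the image of a tree $T$ is admissible exactly when $T$ has no infinite branch. Whenever the image is inadmissible, the iteration diverges for some $f_\lambda$.*

*Proof.* Code $(m_1,\dots,m_j)$ by the binary word $0^{m_1}1\cdots0^{m_j}1$. Then $T$ has an infinite branch exactly when some infinite binary word has infinitely many initial segments which code members of $T$.

List the finite binary words as $\omega_1,\omega_2,\dots$, and let $|\omega_k|$ be the length of $\omega_k$. Put $\rho:=1/(126N)$. For a finite or infinite binary word $\omega$ define

$$c(\omega):=\frac1{8N}+\sum_{j\ge1}\omega(j)\rho^j\in\Lambda,$$

where finite words are padded with zeros. Apply the construction of Section 2 with

$$c_k:=c(\omega_k),\qquad r_k:=\rho^{|\omega_k|}/7,\qquad K:=\{k:\omega_k\text{ codes a member of }T\}.$$

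The blocks do not depend on $T$, and the first $k$ stages depend only on $K\cap\{1,\dots,k\}$. Thus the step sequence depends continuously on $T$.

Let $\omega$ be an infinite word. If $\omega_k$ is an initial segment of $\omega$, then

$$|c(\omega)-c_k|\le2\rho^{|\omega_k|+1}=r_k/(9N).\tag{12}$$

Otherwise the two words first differ at some place $j\le|\omega_k|$, and

$$|c(\omega)-c_k|\ge\rho^j-2\rho^{j+1}\ge\rho^j/2>3r_k.\tag{13}$$

If $T$ has an infinite branch, then (12) and Proposition 8 give divergence for some $f_\lambda$.

Conversely, suppose that the sequence is inadmissible. Proposition 9 gives a $\lambda$ with $|\lambda-c_k|\le3r_k$ for infinitely many $k\in K$. The values of $c$ on infinite words form a compact set containing every $c_k$, so $\lambda=c(\omega)$ for some infinite word $\omega$. By (13), infinitely many initial segments of $\omega$ code members of $T$. Hence $T$ has an infinite branch. ∎

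The triples $(f,x_1,\{t_n\})$ for which (1) fails to converge to a fixed point form a Borel subset of $X\times[0,1]^{\mathbb N}$, with $X$ as in the proof of Theorem 3. Its projection is the set of inadmissible sequences, so the admissible sequences form a coanalytic set. Combining this with Theorem 3(b) and Proposition 12, we reach the main result.

**Theorem 13.** *Let $L>1$ and $0<\tau\le1$. The set of admissible sequences with $\limsup t_n\le\tau$ is*

(a) *Borel, if $\tau\le2/(L+1)$;*

(b) *complete coanalytic, and hence neither Borel nor analytic, if $\tau>2/(L+1)$.*

*The same holds with $\sup t_n$ in place of $\limsup t_n$.*

Since the set in (b) is not analytic, even a criterion of the form "there is an auxiliary real sequence which, together with $\{t_n\}$, satisfies a given Borel condition" is impossible. By the last assertion of Proposition 12, both kinds of criterion remain impossible if convergence is required only for nonincreasing piecewise linear $L$-Lipschitz maps.

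Coding trees by shrinking intervals is a standard device. Section 33 of [7] gives many complete coanalytic sets from analysis, among them the set of pointwise convergent sequences in $C[0,1]$. In that example the functions can be chosen freely. Here only the steps can be chosen, and it is Proposition 9 which keeps all the other Lipschitz functions from disturbing the coding.

The sequences in Proposition 12 draw on infinitely many different steps. We do not know whether admissibility can fail to be Borel among the sequences with values in a fixed finite set.

## References

1. J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.
2. D. Borwein and J. Borwein, Fixed point iterations for real functions, *J. Math. Anal. Appl.* **157** (1991), 112–126.
3. L. Deng and X. P. Ding, Ishikawa's iterations of real Lipschitz functions, *Bull. Austral. Math. Soc.* **46** (1992), 107–113.
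4. B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.* **34** (2024), 2588–2608.
5. C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.* **40** (1972), 369–372.
6. B. P. Hillam, A generalization of Krasnoselski's theorem on the real line, *Math. Mag.* **48** (1975), 167–168.
7. A. S. Kechris, "Classical Descriptive Set Theory," Graduate Texts in Mathematics, Vol. 156, Springer-Verlag, New York, 1995.
8. G. Marino and H.-K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, *J. Math. Anal. Appl.* **329** (2007), 336–346.
9. A. Sipoş, Rates of metastability for iterations on the unit interval, *J. Math. Anal. Appl.* **502** (2021), 125235.
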